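# Complexity of approximating Viterbi fertilities in IBM Model 3: hardness and matching randomized algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many of the $l$ fertilities of a Viterbi alignment for IBM Model 3 can be computed correctly in polynomial time, when the model tables are part of the input. Fleming, Kolokolova and Nizamee showed that $l/2+l^\epsilon$ correct values cannot be guaranteed unless P = NP. Assuming NP ≠ RP, we determine the optimal expected fraction for randomized algorithms under every fixed bound $\Phi$ on the fertilities. It is $1$ for $\Phi\le 2$, $1/3$ for $\Phi=3$, and $1/(\Phi+1)$ for $\Phi\ge4$. For deterministic algorithms the same lower bounds need only P ≠ NP. Thus random guessing is optimal from $\Phi=4$ on, while for $\Phi=3$ a linear programming algorithm beats it and comes arbitrarily close to $1/3$. When fertilities are unbounded, no deterministic polynomial-time algorithm can guarantee even one correct fertility, one correct link, or one correct word of a decoding, unless P = NP.

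**Keywords** Viterbi alignment · Decoding · IBM Model 3 · Structure approximation · Lower bounds · Linear programming

## 1 Introduction

In word-based machine translation, an alignment between an English sentence $e=e_1\dots e_l$ and a French sentence $f=f_1\dots f_m$ names, for each French word, the English word that produced it. The number of French words produced by $e_i$ is its *fertility*. For IBM Model 3 (Brown et al. 1993), finding a most probable, or *Viterbi*, alignment is NP-hard (Udupa and Maji 2006). The difficulty lies in the fertilities: once they are known, only an assignment problem remains.

One may therefore ask for a list of fertilities in which many entries are right. This is a question of *structure approximation* (Hamilton et al. 2007), where an answer is judged by its distance from an optimal solution rather than by its value. Fleming et al. (2015, Theorem 2) proved that computing $l/2+l^\epsilon$ correct fertilities in polynomial time implies P = NP, even if no fertility exceeds three. They obtained similar bounds for edit distance and for decoding, and asked whether linear programming could provide matching algorithms.

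Their theorem leaves a wide gap. With fertilities at most three, a random guess is right on only a quarter of the words, and the fraction falls as larger fertilities are allowed. In this paper we close the gap for every bound on the fertilities.

### 1.1 Our results

Let $\Phi$ be the maximum fertility, and put
$$\theta_3=\frac13,\qquad \theta_\Phi=\frac1{\Phi+1}\quad\text{for }\Phi\ge4 .$$
For fixed $\Phi\ge3$ and $\epsilon>0$, we show that computing $\theta_\Phi l+l^\epsilon$ correct fertilities in polynomial time implies P = NP. Doing so in expectation with a randomized algorithm implies NP = RP (Theorem 1).

For randomized algorithms these constants are optimal. When $\Phi\ge4$, a uniform guess attains $\theta_\Phi l$ in expectation. When $\Phi=3$, we give a polynomial-time algorithm with $(1/3-\epsilon)l$ correct values in expectation, for any fixed $\epsilon>0$ (Theorem 4). It is based on linear programming, and so answers the question of Fleming et al. for this problem. When $\Phi\le2$, a standard matching construction finds an exact solution.

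Finally, with no bound on the fertilities, we replace "a little more than half" by "one". Unless P = NP, a deterministic polynomial-time algorithm cannot guarantee a single correct fertility, link or decoded word, even without having to say where it belongs (Theorems 2 and 3). In particular, it cannot get within edit distance $L-1$ of an optimal solution of length $L$.

## 2 Viterbi alignment and decoding for IBM Model 3

An alignment is a sequence $a=a_1\dots a_m$ with $a_j\in\{0,\dots,l\}$, where position $0$ holds the null word. The *bundle* of position $i$ is $A_i=\{j:a_j=i\}$, and its fertility is $\phi_i=|A_i|$. Given a fertility table $n$, a lexicon $t$ and a distortion table $d$, Model 3 sets
$$Pr(f,a|e)=h_0(\phi_0)\prod_{i=1}^l n(\phi_i|e_i)\,\phi_i!\ \prod_{j=1}^m t(f_j|e_{a_j})\prod_{j:a_j>0}d(j|a_j,m,l).\tag{1}$$
As in Brown et al. (1993), the null factor is
$$h_0(k)=\binom{m-k}{k}(1-\rho)^{m-2k}\rho^k\quad\text{for }k\le m/2,$$
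and is zero for larger $k$, with a parameter $0\le\rho<1$. Our lower bounds never use the null word and need only $h_0(0)>0$. The algorithms of Sect. 4 do use this form of $h_0$.

All parameters are rational numbers given in binary as part of the input. Algorithms are required to work only on instances where some alignment has positive probability. An instance has *maximum fertility* $\Phi$ if $n(k|e_i)=0$ for all $k>\Phi$ and $1\le i\le l$. A vector $b_1\dots b_l$ *has $g$ correct fertilities* if some Viterbi alignment satisfies $\phi_i=b_i$ for at least $g$ indices $i$. Randomized algorithms may sample from rational distributions, which fair coins simulate with exponentially small error.

In decoding, the input is $f$, an English vocabulary and the tables. *Relaxed decoding* maximizes $Pr(f,a|e)$ over pairs $(e,a)$, and *exact decoding* maximizes $\sum_aPr(f,a|e)$ over $e$. Either objective may be multiplied by a language model that is positive on all sentences.

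### 2.1 Encoding satisfiability in Model 3

It is convenient to describe instances combinatorially. In a *ranked instance* all words are distinct, and each English word $w$ has:

- a set $\mathrm{Acc}(w)$ of French words that it *accepts*;
- a positive integer *rank*, written in unary, for each word of $\mathrm{Acc}(w)$;
- a non-empty set of *permitted* fertilities, each at most $|\mathrm{Acc}(w)|$.

A bundle $A\subseteq \mathrm{Acc}(w)$ is *legal* if $|A|$ is permitted and no word of $\mathrm{Acc}(w)\setminus A$ has smaller rank than a word of $A$. An alignment is legal if it does not use the null word and all other bundles are legal. The word $w$ is *full* if its bundle is $\mathrm{Acc}(w)$.

A ranked instance also has an ordered, possibly empty, list of *favoured* English words. A legal alignment is *best* if the 0/1 sequence recording which favoured words are full is lexicographically largest.

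*Example 1* Suppose $w$ accepts $x$ with rank 1 and $y,z$ with rank 2, and permits fertilities $0,1,3$. Its legal bundles are $\emptyset$, $\{x\}$ and $\{x,y,z\}$. A word that accepts a set $S$ and permits only $0$ and $|S|$ takes all of $S$ or nothing. We call it the *set word* for $S$.

**Lemma 1** *A ranked instance can be converted in polynomial time into a Model 3 instance on the same sentences, with normalized tables, in which only permitted fertilities have positive probability. If a legal alignment exists, then the Viterbi alignments are exactly the best legal alignments.*

*Proof* Let $d=1/m$ everywhere. Put $t(x|w)=2^{-r}/m$ if $w$ accepts $x$ with rank $r$. The remaining mass of $t(\cdot|w)$, and all the mass of the null word, goes to a French word that does not occur in $f$.

Let $M_w(k)$ be the largest value of $\prod_{x\in A}t(x|w)$ over $k$-element sets $A\subseteq\mathrm{Acc}(w)$. Let $\beta_w(k)=1+4^{-r}$ if $w$ is the $r$th favoured word and $k=|\mathrm{Acc}(w)|$, and let $\beta_w(k)=1$ otherwise. Make $n(k|w)$ proportional to $\beta_w(k)/(k!\,M_w(k))$ for permitted $k$, and zero for other $k$. On alignments of positive probability, (1) is then a constant multiple of
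$$\prod_w\beta_w(\phi_w)\cdot\prod_w\frac{\prod_{x\in A_w}t(x|w)}{M_w(\phi_w)} .$$

Each fraction equals $1$ for a legal bundle and is at most $1/2$ otherwise. The first product lies between $1$ and $\exp(1/3)<2$. Hence every legal alignment beats every illegal one. Since $\prod_{r'>r}(1+4^{-r'})\le\exp(4^{-r}/3)<1+4^{-r}$, the first product orders the legal alignments lexicographically. □

The next gadget chooses a satisfiable formula from a list and reports its index to the rest of the instance. It uses the rings of the textbook reduction to three-dimensional matching (Garey and Johnson 1979).

**Lemma 2** *Suppose we are given CNF formulas $F_1,\dots,F_K$, some French words called ports, and a set $U_x\subseteq\{1,\dots,K\}$ for each port $x$. In polynomial time one can construct new French words and a collection of set words of size at most three, including distinguished words $w_1,\dots,w_K$, with the following properties. Call a family of these sets a selection if its members are disjoint and cover all new French words.*

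1. *Every selection contains exactly one $w_s$. For this $s$, the formula $F_s$ is satisfiable, and a port $x$ is covered if and only if $s\in U_x$.*
2. *If $F_s$ is satisfiable, then some selection contains $w_s$.*

*Proof* Introduce variables $y_1,\dots,y_K$. Let $F$ consist of clauses saying that exactly one $y_s$ is true, together with $\neg y_s\vee c$ for every clause $c$ of every $F_s$.

For each variable of $F$, arrange a sufficiently large even number of new French words in a ring, and create a set for each consecutive pair. The ring can be covered in exactly two ways, which we name true and false. We now add at most one further word to each pair.

For each clause $c$ of $F$ create a French word $c$. For each occurrence of a literal in $c$, create a French word $o$ and add it to a pair that is used when the literal is false. Also create the sets $\{o\}$ and $\{o,c\}$. For each port $x$ and each $s\in U_x$, add $x$ to a pair that is used when $y_s$ is true. Let $w_s$ be any ring set used when $y_s$ is true.

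A choice of ring covers extends to a selection exactly when each clause contains a true literal. In that case one uncovered occurrence word takes the clause word, and the others are covered by singletons. Exactly one $y_s$ is then true, so no port is covered twice. Both properties follow. □

## 3 Structure inapproximability

The argument of Fleming et al. (2015) recovers a Boolean value by majority vote, which requires more than half of the answer to be correct. With fewer correct entries we can still rule out one of several candidates. The following standard pruning argument shows that this is enough (see Sect. 3.3 for its origins).

**Lemma 3** *Let $K=K(\sigma)\ge2$ be polynomially bounded and computable in time polynomial in $\sigma$. Suppose a polynomial-time procedure, given $K$ CNF formulas of size at most $\sigma$ of which at least one is satisfiable, discards one so that a satisfiable formula remains. Then P = NP. If the procedure is randomized and fails with probability at most $2^{-\sigma}$, then NP = RP.*

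*Proof* Given a formula $F$ of size $\sigma$, maintain a list of its restrictions, starting with $F$ alone. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has at least $K$ members, apply the procedure to $K$ of them. If it exceeds its time bound or gives no valid answer, discard any of those $K$.

If $F$ is satisfiable and no call fails, the list always contains a satisfiable formula. At the end we test the fewer than $K$ remaining assignments. There are at most $\sigma K$ calls, and an unsatisfiable $F$ is never accepted. A union bound gives the randomized statement. □

### 3.1 Hamming distance approximation

We want to spread the index chosen in Lemma 2 over a long sentence, so that the fertility of almost every word reveals it. Auxiliary words with predictable fertilities would count in the algorithm's favour. The words that display the index must therefore also transmit it.

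**Definition 1** A *$K$-state amplifier* is an infinite ranked instance with English words $(c,\lambda)$, where the *type* $c$ ranges over a finite set and the *layer* $\lambda$ over $\mathbb Z$. Each French word is accepted by finitely many English words. There is a legal alignment $a^s$ for each of $K$ *states* $s$, and both the instance and these alignments are invariant under shifting the layers. We require:

1. Every English word has $K$ different fertilities in the alignments $a^s$.
2. Fix $s$ and $\Lambda\ge1$, and let the words of layers $1,\dots,\Lambda$ be favoured, in order of increasing layer. Among the legal alignments that give all other English words the same bundles as $a^s$, every best one has the same fertilities as $a^s$.

**Lemma 4** *There is a 3-state amplifier with maximum fertility 3.*

*Proof* The types and states are $0,1,2$, and the French words are $y_{c,\lambda}$ and $z_\lambda$. Every English word permits fertilities $0,1,3$ and accepts the following words.

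| English word | Rank 1 | Rank 2 |
|---|---|---|
| $(0,\lambda)$ | $y_{2,\lambda+1}$ | $y_{0,\lambda},\ z_\lambda$ |
| $(1,\lambda)$ | $y_{0,\lambda-1}$ | $y_{1,\lambda},\ z_\lambda$ |
| $(2,\lambda)$ | $y_{1,\lambda-1}$ | $y_{2,\lambda},\ z_\lambda$ |

In $a^s$, the types $s,s+1,s+2$ (mod 3) have fertilities $3,0,1$, respectively. This covers each French word once and gives property 1.

In any legal alignment, $z_\lambda$ forces exactly one word $(s_\lambda,\lambda)$ of layer $\lambda$ to be full. The pair $(s_\lambda,s_{\lambda+1})$ cannot be $(0,1)$, $(1,2)$ or $(0,2)$, since then $y_{0,\lambda}$, $y_{1,\lambda}$ or $y_{2,\lambda+1}$, respectively, would be used twice. Thus $s_\lambda$ is non-increasing.

If $s_0=s_{\Lambda+1}=s$, all layers in between also have $s_\lambda=s$. The remaining French words $y_{s+1,\lambda}$ must go to the words that give them rank 1. So the alignment is $a^s$, which proves property 2. □

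**Lemma 5** *For every $\Phi\ge4$ there is a $(\Phi+1)$-state amplifier with maximum fertility $\Phi$.*

*Proof* Let $q=\Phi+1\ge5$. The types are all orderings $\pi=(\pi_0,\dots,\pi_{q-1})$ of the $q$ states. For $w=(\pi,\lambda)$ and $1\le k\le q-1$, define the *$k$th partner* $w^k=(\pi^k,\lambda+v_k)$ by
$$\pi^k=\begin{cases}(\pi_{q-1},\pi_1,\dots,\pi_{q-2},\pi_0)&k\in\{1,q-1\},\\ (\pi_k,\dots,\pi_{q-1},\pi_0,\dots,\pi_{k-1})&2\le k\le q-2,\end{cases}
\qquad
v_k=\begin{cases}-1&k\in\{1,q-2\},\\ +1&k\in\{2,q-1\},\\ 0&\text{otherwise.}\end{cases}$$
The numbers $1,2,q-2,q-1$ are distinct because $q\ge5$. We have $w^k\ne w$ and $(w^k)^{q-k}=w$.

Create a French word for each unordered pair $\{(w,k),(w^k,q-k)\}$. It is accepted by $w$ with rank $k$ and by $w^k$ with rank $q-k$. Permit all fertilities $0,\dots,q-1$. A legal bundle is determined by its size, so legal alignments correspond to fertility functions $\phi$ with
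$$\phi(w)\ge k\iff\phi(w^k)<q-k\qquad\text{for all }w,k.\tag{2}$$

In $a^s$, let the fertility of $(\pi,\lambda)$ be the position of $s$ in $\pi$, counted from $0$. The last $k$ entries of $\pi^k$ are the first $k$ entries of $\pi$, in some order, so (2) holds. Property 1 is immediate.

For property 2, let $\phi$ be the fertility function of a best alignment. We first show that it has the same full words as $a^s$, namely those whose ordering ends in $s$. Otherwise, let $w=(\pi,\lambda)$ be the first favoured word on which they disagree. Since $a^s$ is one of the competing alignments, $w$ is full under $\phi$, while $s=\pi_j$ for some $j\le q-2$. All words in layers below $\lambda$ whose ordering ends in $s$ are full under $\phi$. Consequently,
$$\phi(u)=0\ \text{ whenever $u$ lies in a layer $\le\lambda$ and its ordering starts with $s$.}\tag{3}$$
Indeed, $u^1$ lies one layer below $u$ and its ordering ends in $s$. So $u^1$ is full, and (2) applies. Now consider three cases.

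- *$j=q-3$.* The word $w^{q-2}$ lies in layer $\lambda-1$ and its ordering ends in $s$, so it is full. But $w$ is full, so (2) gives $\phi(w^{q-2})\le1$, a contradiction.
- *$j\le q-4$.* Let $u=w^{q-2}$. It lies in layer $\lambda-1$, has $\phi(u)\le1$ by (2), and has $s$ in position $k=j+2$, where $2\le k\le q-2$. As $\phi(u)<k$, we get $\phi(u^k)\ge q-k>0$. But $u^k$ lies in a layer $\le\lambda$ and its ordering starts with $s$, contradicting (3).
- *$j=q-2$.* Let $u=w^{q-1}$. It lies in layer $\lambda+1$, has $\phi(u)=0$ by (2), and has $s$ in position $q-2$. Then $\phi(u^{q-2})\ge2$. But $u^{q-2}$ lies in layer $\lambda$ and its ordering starts with $s$, again contradicting (3).

So the full words agree. Next take any word $w$, with $s$ in position $j$ of its ordering. We claim that $\phi(w)\le j$. This is trivial for $j=q-1$, and holds for $j=q-2$ because $w$ is not full. For $j\le q-3$, the ordering of $w^{j+1}$ ends in $s$, so $w^{j+1}$ is full and (2) gives $\phi(w)\le j$.

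Thus no fertility exceeds its value in $a^s$. The words of layers $1,\dots,\Lambda$ share the same finite set of French words in both alignments, so all fertilities are equal. □

**Theorem 1** *Fix $\Phi\ge3$ and $\epsilon>0$. If a polynomial-time algorithm computes at least $\theta_\Phi l+l^\epsilon$ correct fertilities on all instances with maximum fertility $\Phi$ and sufficiently large $l$, then P = NP. If a randomized polynomial-time algorithm does so in expectation, then NP = RP.*

*Proof* Let $K=1/\theta_\Phi$, take the $K$-state amplifier of Lemma 4 or 5, and number its states $1,\dots,K$. We construct the procedure required by Lemma 3. Let $F_1,\dots,F_K$ have size at most $\sigma$, and let $s^*$ be the least index of a satisfiable one.

Keep the English words of layers $1,\dots,\Lambda$, which we call *inner*, and the French words they accept. Such a French word $x$ is a port if some other English word of the amplifier also accepts it. Let $U_x$ be the set of states $s$ for which $a^s$ gives $x$ to a word that is not inner. Attach the gadget of Lemma 2. Favour $w_1,\dots,w_K$, followed by the inner words in order of layer, and apply Lemma 1.

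The number of ports is bounded independently of $\Lambda$. The gadget therefore has at most $c$ English words, where $c$ is a polynomial in $\sigma$ that does not depend on $\Lambda$. Choose $\Lambda$ polynomial in $\sigma$ so that $l^\epsilon\ge c+1$ and $l$ is large enough for the algorithm.

In a legal alignment where $w_s$ is full, the inner words share exactly the French words that $a^s$ gives them. Conversely, if $F_s$ is satisfiable, any legal way of sharing those words extends to a legal alignment with $w_s$ full. Hence $w_{s^*}$ is full in every Viterbi alignment. By property 2, the inner words then have the fertilities of $a^{s^*}$.

Run the algorithm, and let $g_s$ count the inner words on which its output agrees with the fertilities of $a^s$. Property 1 gives $\sum_sg_s\le l$, so $\min_sg_s\le l/K$. On the other hand,
$$g_{s^*}\ge l/K+l^\epsilon-c\ge l/K+1 .$$
Discarding a formula with the smallest $g_s$ therefore preserves $F_{s^*}$.

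For a randomized algorithm, the last inequality holds in expectation. Replace each $g_s$ by its average over $\sigma l^2$ independent runs. The smallest average is still at most $l/K$. By Hoeffding's inequality, the average for $s^*$ exceeds $l/K$ except with probability $\exp(-2\sigma)$. □

### 3.2 Edit distance approximation

In this subsection the fertilities are unbounded. We can then make the number of formulas larger than the length of the solution, so that any answer misses some formula entirely.

Both constructions start from Exact Cover, which is NP-complete (Karp 1972). Convert each formula $F_s$ into an instance with sets $S^s_1,\dots,S^s_\nu$ over $\{1,\dots,\nu\}$, where $\nu$ is a polynomial in $\sigma$ that does not depend on $K$. To equalize sizes, add new elements together with one set consisting of all of them, and repeat sets as needed. We may assume that each element lies in some set, since otherwise $F_s$ can be discarded at once.

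**Theorem 2** *Fix an integer $c\ge1$. Suppose a polynomial-time algorithm, on instances with unrestricted fertilities, outputs at most $l^c$ integers, one of which equals $\phi_i$ for some $i\ge1$ in some Viterbi alignment. Then P = NP.*

*Proof* The English words are $P_1,\dots,P_\nu$ and $Q_1,\dots,Q_\nu$, so $l=2\nu$. Let $K=l^{c+1}+1$. For all $s\le K$ and $i,k\le\nu$, create a French *marker* $x^s_{ik}$. If $k\in S_i^s$, also create an *incidence word* $y^s_{ik}$.

Only $P_i$ and $Q_k$ accept these words. The word $P_i$ gives $x^s_{ik}$ rank $2s-1$ and $y^s_{ik}$ rank $2s$. The word $Q_k$ uses $2K+1$ minus these ranks. Define the *level-$s$ bundles* as follows.

- $P_i$ takes all its words with superscript below $s$, its markers with superscript $s$, and either all or none of its incidence words with superscript $s$.
- $Q_k$ takes all its words with superscript above $s$, and all but one of its incidence words with superscript $s$.

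Permit exactly the sizes of these bundles. They are then precisely the legal bundles. Because of the markers, bundles of one word at different levels have different sizes.

Suppose that in a legal alignment $P_i$ has level $s$ and $Q_k$ has level $s'$. The marker $x^r_{ik}$ is taken by $P_i$ when $r\le s$, and by $Q_k$ when $r>s'$. Each marker is taken exactly once, so $s=s'$. Thus all English words have a common level $s$.

Each $Q_k$ leaves exactly one incidence word with superscript $s$. So the sets $S^s_i$ for which $P_i$ takes those incidence words form an exact cover. Conversely, an exact cover for instance $s$ gives a legal alignment of level $s$.

Apply Lemma 1 and run the algorithm. For each English word, a given integer is a permitted fertility at no more than one level. The output is therefore compatible with at most $l^{c+1}<K$ levels. If some formula is satisfiable, one of these is the level of a Viterbi alignment, and its formula is satisfiable. Discard a formula whose level is not compatible, and apply Lemma 3. □

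**Theorem 3** *Fix an integer $c\ge1$ and allow unrestricted fertilities. If either of the following can be done in polynomial time, then P = NP:*

1. *listing at most $m^c$ English positions, one of which occurs in some Viterbi alignment $a_1\dots a_m$;*
2. *listing at most $m^c$ English words, one of which occurs in some optimal decoding of $f$. This holds for both relaxed and exact decoding.*

*Proof* The French sentence consists of the elements $1,\dots,\nu$, anchors $z_1,\dots,z_\nu$, and pools $H_1,\dots,H_{\nu-1}$, each a new copy of $\{1,\dots,\nu\}$. Thus $m=\nu^2+\nu$. Let $K=m^c+1$, taking $\nu$ large enough that $K\le2^\nu$, and choose distinct codes $C_1,\dots,C_K\subseteq\{1,\dots,\nu\}$.

For $s\le K$, $i\le\nu$ and $b\in\{0,1\}$, create an English word $(s,i,b)$. Its set consists of:

- the anchor $z_i$;
- the elements of $S^s_i$, if $b=1$;
- the copy of $C_s$ in $H_i$, if $i<\nu$;
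- the copy of the complement of $C_s$ in $H_{i-1}$, if $i>1$.

Suppose some of these sets partition $f$. The anchors force exactly one word $(s_i,i,b_i)$ for each $i$, and the pool $H_i$ forces $s_i=s_{i+1}$. So the partitions of $f$ correspond to exact covers for a single index $s$, and every word used displays that index.

For part 1, let $e$ consist of all these words as set words, and apply Lemma 1. For part 2, use them as the vocabulary. Give each word the size of its set as its only possible fertility, and make its lexicon uniform on that set. Take $d=1/m$, and let the null word generate nothing in $f$. Then a pair $(e,a)$ has positive probability exactly when it describes a partition as above.

In both cases the output mentions fewer than $K$ indices. If some formula is satisfiable, the output mentions the index of a satisfiable one. Discard an index that is not mentioned, and apply Lemma 3. □

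**Corollary 1** *With unrestricted fertilities, and unless P = NP, no polynomial-time algorithm always outputs a string within edit distance $|y|-1$ of some optimal solution $y$. This holds whether solutions are fertility arrays, alignments or decoded sentences.*

*Proof* Such a string shares a symbol with $y$ and has length at most $2|y|-1\le|y|^2$. In the instances above, $|y|$ is $l$, $m$ or $\nu\le m$, respectively. Use the proofs of Theorems 2 and 3 with $c=2$. □

### 3.3 Previous work on structure approximation

Hamming approximation of NP witnesses was studied by Kumar and Sivakumar (1999) and Feige et al. (2000). Sheldon and Young (2013) proved hardness at distance $N/2-N^\epsilon$ for natural $N$-bit witnesses by copying one variable many times. They also gave an $N/2$ upper bound for Vertex Cover using linear programming. Kolokolova and Nizamee (2014) and Fleming et al. (2015) carried the copying method over to alignment, decoding and edit distance. Our amplifiers are a many-valued version of it. We know of no later improvement of their bounds for Model 3.

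For 3-SAT, recent work has moved past distance $N/2$ by terms of order $\sqrt{N\log N}$. Zabokritskiy (2026) gives an account of these results, due to Koch, Ren, Mizohata and Campbell, and proves sharp bounds for randomized algorithms. They concern Boolean witnesses, and the agreement at those distances is still $1/2-o(1)$.

Lemma 3 is not new. For $K=2$ it is the argument of Selman (1979) for P-selective sets, and pruning longer lists is standard for membership comparable sets (Beigel et al. 1995; Ogihara 1995). Zabokritskiy (2026) also deletes candidates according to repeated approximate answers, crediting Ren and Campbell. The complementary codes in Theorem 3 resemble the identifiers used in kernelization lower bounds (Dom et al. 2014).

Viterbi alignment is a weighted *general factor* problem, that is, a subgraph problem with prescribed sets of degrees. The encoding of Exact Cover within one level of Theorem 2, and matching gadgets like that of Sect. 4.1, are standard in that area (see Cornuéjols 1988). So is decomposing the difference of two solutions into alternating paths (Dudycz and Paluch 2017; Shao and Živný 2023). In Sect. 4.2 we carry out such a decomposition inside a relaxation of the kind introduced by Sherali and Adams (1990).

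## 4 Algorithms for bounded fertility

Guessing each fertility uniformly from $\{0,\dots,\Phi\}$ gives at least $l/(\Phi+1)$ correct values in expectation. This matches Theorem 1 for $\Phi\ge4$, so it remains to treat $\Phi\le3$.

We first remove the null word. Replace it by $\lfloor m/2\rfloor$ extra positions of fertility at most one. The $k$th of them contributes a factor $1$ when unused and, when used, a factor
$$\eta_k=\frac{(m-2k+2)(m-2k+1)}{k(m-k+1)}\cdot\frac{\rho}{(1-\rho)^2}.$$
The $\eta_k$ are non-increasing and $\eta_1\cdots\eta_k=h_0(k)/h_0(0)$. So the best way to use $k$ extra positions reproduces the null factor, up to a constant.

We now have $l'=l+\lfloor m/2\rfloor$ positions, and a bundle $A$ at position $i$ has weight
$$W_i(A)=h_i(|A|)\prod_{j\in A}\tau_{ij}.\tag{4}$$
For $i\le l$ we take $h_i(k)=n(k|e_i)k!$ and $\tau_{ij}=t(f_j|e_i)d(j|i,m,l)$. For the extra positions, $h_i$ is as just described and $\tau_{ij}=t(f_j|e_0)$. An assignment of French words to positions that maximizes $\prod_iW_i(A_i)$ gives a Viterbi alignment with the same $\phi_1,\dots,\phi_l$. Also $m\le2\Phi l$, because an alignment of positive probability has $\phi_0\le m/2$.

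### 4.1 Fertility at most two

We include this routine case to complete the classification.

**Lemma 6** *For $\Phi\le2$, a Viterbi alignment can be found in polynomial time.*

*Proof* Build a graph with a vertex for each French word and vertices $u_i,v_i,z_i$ for each position. Give the edges $u_ij$, $v_ij$, $u_iv_i$ and $v_iz_i$ the weights $\tau_{ij}$, $h_i(2)\tau_{ij}$, $h_i(0)$ and $h_i(1)$, respectively. Add one more $z$-vertex if the number of vertices is odd, and join all $z$-vertices by edges of weight $1$.

In a perfect matching, either $u_i$ is matched to $v_i$, or $u_i$ takes a French word and $v_i$ takes $z_i$ or a second French word. In each case the weights multiply to (4), and every assignment of positive weight arises in this way.

Delete the edges of weight zero and find a maximum-weight perfect matching for the logarithms of the weights (Edmonds 1965). Distinct products differ by a factor of at least $1+2^{-\mathrm{poly}}$ in the input size, so polynomially many bits of each logarithm suffice. □

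### 4.2 Fertility three

The idea is to compare two locally optimal assignments. Their difference forms a graph, in which a change of fertility by one is a leaf and a change by three is a branch point. A small component could be exchanged to improve one of the assignments. So all components are large, and there are almost as many branch points as leaves. For two independent uniform fertility vectors, however, leaves would be three times as frequent. Locally optimal assignments must therefore be biased, and we find the bias with a linear program.

To break ties, give each bundle of positive weight the *value*
$$\mathrm{val}_i(A)=\Big(\ln W_i(A),\ \ i\sum_{j\in A}(l'+1)^j\Big),$$
and compare sums of values lexicographically. Let $a^*$ be the assignment of largest total value. In particular, it has maximum weight.

Fix an integer $R\ge1$ and a sufficiently large constant $D=2^{O(R)}$. Let $\Omega$ be the product space with a coordinate $a_j\in\{1,\dots,l'\}$ for each French word and a coordinate $A_i\subseteq\{1,\dots,m\}$, $|A_i|\le3$, for each position. No relation between the coordinates is imposed. A *view* fixes at most $D$ coordinates. It is *admissible* if:

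- **(V1)** its bundles are pairwise disjoint and have positive weight, and $a_j=i\iff j\in A_i$ whenever both $a_j$ and $A_i$ are fixed;
- **(V2)** the French words in its bundles cannot be redistributed among the same positions, into bundles of positive weight, so as to increase the total value.

Admissibility can be tested in polynomial time. Every view of $a^*$ is admissible.

Write $1_\alpha$ for the indicator function on $\Omega$ of a view $\alpha$. Let $\mathcal Q$ be the set of linear functionals $E$ on the span of these functions such that
$$E[1]=1,\qquad E[1_\alpha]\ge0\ \text{ for all views},\qquad E[1_\alpha]=0\ \text{ for inadmissible views}.$$
To write $\mathcal Q$ explicitly, choose a default value for each coordinate. The indicators of views that avoid the defaults form a basis. Any other indicator is expanded by replacing the indicator of a default with one minus the sum of its alternatives. Thus $\mathcal Q$ is a polytope with a description of polynomial size, and evaluation at $a^*$ belongs to it.

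For $E\in\mathcal Q$, let $p_{ik}(E)$ be the value of $E$ on the indicator of $|A_i|=k$. For each $i$, these four numbers form a probability distribution.

**Lemma 7** *Every $E\in\mathcal Q$ satisfies $\sum_{i=1}^l\max_kp_{ik}(E)\ge(1/3-4/R)\,l$.*

*Proof* We work with two copies of $\Omega$, writing $a'_j,A'_i$ for the coordinates of the second. Let $E^2=E\otimes E$. Call a function on $\Omega^2$ *local* if it is computed by a decision tree that reads at most $D$ coordinates, each in both copies. A leaf of the tree is a pair of views $(\alpha,\alpha')$, and $E^2$ gives it weight $E[1_\alpha]E[1_{\alpha'}]$. Call the leaf admissible if both views are. Then
$$E^2[X]\ge0\quad\text{for every local $X$ that is non-negative on admissible leaves.}\tag{5}$$

*Groups and arcs.* At position $i$, pair the elements of $A_i\setminus A_i'$ with those of $A_i'\setminus A_i$, in increasing order, for as long as possible. Each pair is a *group*. The remaining $\delta_i=\big||A_i|-|A'_i|\big|$ words, if there are any, form one more group. Let $\kappa_i$ be the sum of $|G|-2$ over the groups $G$ at $i$. Then $\kappa_i=0,-1,0,1$ for $\delta_i=0,1,2,3$, respectively.

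An *arc* is a triple $(i,j,u)$ such that $i\ne u$, $\{a_j,a'_j\}=\{i,u\}$, and $j$ belongs to a group at $i$ and to a group at $u$. It *leaves* the first group and *enters* the second. Each French word gives at most two arcs.

No arc is *$0$-dead*. An arc $(i,j,u)$ entering a group $G$ is *$(r+1)$-dead* if every word of $G\setminus\{j\}$ gives an $r$-dead arc leaving $G$. Let $\mathrm{in}_r(i)$ and $\mathrm{out}_r(i)$ count the $r$-dead arcs entering and leaving groups at $i$. On all of $\Omega^2$, the total number of $r$-dead arcs is
$$N_r=\sum_i\mathrm{in}_r(i)=\sum_i\mathrm{out}_r(i).\tag{6}$$

Let $T_i$ be the decision tree that reads the bundles at $i$ and then repeats the following step $R+1$ times: for every word $j$ in a bundle read so far, read $a_j,a_j'$ and the bundles at these two positions. It reads $2^{O(R)}$ coordinates and determines $\kappa_i$, $\mathrm{in}_r(i)$ and $\mathrm{out}_r(i)$ for all $r\le R$.

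The number of $R$-dead arcs given by a fixed word $j$ is also local: read $a_j,a'_j$ and run $T_{a_j}$ and $T_{a'_j}$. This is how we choose $D$. That number is at most two, so (5) gives
$$E^2[N_R]\le2m.\tag{7}$$

*No small components.* Consider an admissible leaf of $T_i$, a group $G$ at $i$, and $r<R$. By (V1), each word of $G$ gives exactly one arc leaving $G$ and one entering it. We claim that the leaving arcs are not all $r$-dead.

Suppose they are. Unfold the definition of deadness, collect $G$ and all groups entered by the arcs encountered, and let $C$ be the union of these groups. Every $j\in C$ gives one of the arcs encountered, so both of its groups have been collected. By (V1), the only bundles of the leaf that contain $j$ are $A_{a_j}$ and $A'_{a'_j}$. Hence, at every position $u$ that has been read, $C\cap(A_u\cup A_u')$ is a union of groups. Put
$$B_u=(A_u\setminus C)\cup(A'_u\cap C),\qquad B'_u=(A'_u\setminus C)\cup(A_u\cap C).$$
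These are redistributions of the bundles in the two views.

Exchanging a paired group preserves both bundle sizes, and exchanging the remaining group swaps them. So by (4),
$$W_u(B_u)W_u(B'_u)=W_u(A_u)W_u(A'_u)>0 .$$
The sum of the second coordinates of the two values is preserved as well. The total values of the two views therefore change by opposite amounts. The change is not zero, because $\sum_{j\in C}(a'_j-a_j)(l'+1)^j\ne0$. One view improves, contradicting (V2). This proves the claim.

*Counting.* Suppose $g$ of the arcs leaving $G$ are $r$-dead. By the claim, $g\le|G|-1$. If $g=|G|-1$, the entering arc of the remaining word is $(r+1)$-dead. In every case, then, at least $g+2-|G|$ entering arcs are $(r+1)$-dead. Summing over the groups at $i$ gives
$$\mathrm{in}_{r+1}(i)-\mathrm{out}_r(i)+\kappa_i\ge0$$
on admissible leaves of $T_i$. Apply (5) and sum over all $i\le l'$ and $0\le r<R$. By (6) the sum telescopes, and since $N_0=0$, (7) yields
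$$\sum_{i=1}^{l'}E^2[\kappa_i]\ge-2m/R.$$
At the extra positions, admissible bundles have size at most one, so $E^2[\kappa_i]\le0$ there. Using $m\le6l$, we obtain
$$\sum_{i=1}^{l}E^2[\kappa_i]\ge-12\,l/R.\tag{8}$$

Finally, fix $i\le l$, and write $p_k=p_{ik}(E)$ and $M=\max_kp_k$. Then $E^2[\kappa_i]=2p_0p_3-2(p_0p_1+p_1p_2+p_2p_3)$. Adding $1=(\sum_kp_k)^2$ gives
$$\begin{aligned}1+E^2[\kappa_i]&=\sum_kp_k^2+4p_0p_3+2p_0p_2+2p_1p_3\\&\le M+2M(p_0+p_3)+2Mp_2+2Mp_1=3M.\end{aligned}$$
Summing over $i$ and using (8) proves the lemma. □

**Theorem 4** *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that computes at least $(1/3-\epsilon)l$ correct fertilities in expectation on every instance with maximum fertility 3.*

*Proof* Take $R>4/\epsilon$. Find probability distributions $(b_{i0},\dots,b_{i3})$, for $1\le i\le l$, that maximize
$$\min_{E\in\mathcal Q}\ \sum_{i=1}^l\sum_{k=0}^3b_{ik}\,p_{ik}(E).$$
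Replacing the inner minimum by its dual makes this a linear program of polynomial size. By the minimax theorem its optimum is $\min_{E\in\mathcal Q}\sum_i\max_kp_{ik}(E)$, which exceeds $(1/3-\epsilon)l$ by Lemma 7.

For each $i$, output $k$ with probability $b_{ik}$. When $E$ is evaluation at $a^*$, the double sum is the expected number of positions on which the output agrees with the fertilities of $a^*$. This functional belongs to $\mathcal Q$, so the bound applies to it. □

Table 1 collects the results on fertilities.

**Table 1** Number of correct Viterbi fertilities computable in polynomial time

| Maximum fertility | Achievable | Implies P = NP if achieved deterministically |
|---|---|---|
| $\Phi\le2$ | $l$ | n/a |
| $\Phi=3$ | $(1/3-\epsilon)l$ in expectation | $l/3+l^\epsilon$ |
| fixed $\Phi\ge4$ | $l/(\Phi+1)$ in expectation | $l/(\Phi+1)+l^\epsilon$ |
| unbounded | n/a | $1$ |

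In the two middle rows, reaching the last column in expectation implies NP = RP.

## 5 Conclusions

Assuming NP ≠ RP, we have determined the fraction of Viterbi fertilities that a randomized polynomial-time algorithm can compute in expectation, for every fixed maximum fertility. Fertility three is the only case in which the problem is hard and yet a larger fraction than that of a uniform guess is attainable. With unbounded fertilities, even one correct value is beyond deterministic polynomial time unless P = NP.

Several questions remain. Our matching upper bounds for $\Phi\ge3$ are randomized, and we do not know whether deterministic algorithms can attain them. The running time in Theorem 4 is a polynomial of degree $2^{O(1/\epsilon)}$, so a practical version would need a much smaller relaxation. Finally, Corollary 1 uses unbounded fertilities, and the exact edit distance thresholds for fixed $\Phi\ge3$ are not settled here.
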